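\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Short Proofs for Graph-Coloring Task Schedules: Convergence under Alignment and Recovery under a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs for Graph-Coloring Task Schedules}
\institute{}
\maketitle

\begin{abstract}
The SON-GOKU scheduler of Patapati and Noronha colors a graph of gradient conflicts and trains one color class at a time. Its principal guarantees are a nonconvex convergence bound with a conflict factor $1+\tau$ and exact recovery of the conflict graph. We derive each from one elementary inequality. For a smooth objective that is bounded below, bounded mean-square gradient error and step size at most $1/L$, completing a square gives the convergence bound with $1+\tau$ replaced by $1$, provided the updates retain half of the first-order progress on average. Unbiased updates are a special case. Under a cosine margin, mean gradients bounded away from zero, small drift and martingale noise of bounded or sub-Gaussian norm, a chord bound gives exact recovery at the stated sample size, without quoting any concentration theorem. The condition on the updates cannot simply be dropped: for the plain cyclic schedule, the bound can fail with any function of $\tau$ in place of $1+\tau$. For that schedule, with smooth task losses, bounded gradient moments and complete cycles, the same square gives a bound whose dependence on the number of colors is optimal.
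\end{abstract}

\section{Introduction}

Tasks that share a model can pull its parameters in opposite directions. Patapati and Noronha~\cite{PN} respond by scheduling. They average recent gradients, join two tasks when their cosine is below $-\tau$, color the graph greedily, and cycle through the colors.

Their main text does not single out one numbered theorem, so we treat both of its principal quantitative results. The first \cite[Sec.~5.2]{PN} says that $T$ steps of size $\eta=c/\sqrt T$ give
\begin{equation}\label{eq:source-rate}
\min_{t<T}\E\|\nabla F(\theta_t)\|^2
\le \frac{2(F_0-F^\star)}{c\sqrt T}(1+\tau)+\frac{cL\sigma^2}{\sqrt T}.
\end{equation}
The second \cite[Sec.~5.4]{PN} says that the population conflict graph and task partition are recovered with probability $1-\delta$ once the effective sample size satisfies
\begin{equation}\label{eq:source-sample}
\neff\gtrsim \frac{\sigma^2}{m_0^2\gamma^2}\log(K/\delta).
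\end{equation}
Here $K$ counts the tasks, $\gamma$ is the margin around the threshold, and $m_0$ is a lower bound on the norms of the mean gradients.

This paper contributes the following.
\begin{itemize}
\item We prove \eqref{eq:source-rate}, without the factor $1+\tau$, by summing one inequality. Besides the usual smoothness, noise and step-size conditions, we assume only that the updates are unbiased or, more generally, half aligned with the gradient (Theorem~\ref{thm:rate}). No property of the groups is used.
\item We prove \eqref{eq:source-sample} from first principles, with constant $32$, for martingale noise of norm at most $\sigma$ and drift at most $\gamma m_0/4$. Noise with sub-Gaussian norm costs a factor $4$ (Theorem~\ref{thm:recovery} and Corollary~\ref{cor:subg}).
\item We show that unbiased \emph{per-task} gradients do not suffice for \eqref{eq:source-rate} under the cyclic schedule (Proposition~\ref{prop:counter}). For smooth task losses, bounded gradient moments and complete cycles of $m$ colors, the right leading coefficient is $m$ in place of $2(1+\tau)$ (Theorem~\ref{thm:cycle}).
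\end{itemize}

The main text of~\cite{PN} describes its hypotheses in words and defers details to a supplement that was not available to us. Section~\ref{sec:goal} therefore gives precise versions of them. We do not treat the comparison of scheduled and mixed updates in \cite[Sec.~5.3]{PN}.

\section{Related Work}\label{sec:related}

Three lines of work are relevant: (1) \emph{nonconvex SGD}, (2) \emph{cyclic gradient methods}, and (3) \emph{vector concentration}.

The classical bound for unbiased SGD is due to Ghadimi and Lan~\cite{GL}. Conditions that allow bias, including lower bounds on the inner product with the gradient, are studied in~\cite{BCN,AS,Zoo}. Our Lemma~\ref{lem:square} is a rearrangement of the descent inequality used by Li et al.~\cite{PAGE}.

Viewing a whole cycle as one perturbed gradient step is a standard device~\cite{BT,MKR}. See~\cite{KDSJ} for nonconvex rates with a fixed order. The closest result to Theorem~\ref{thm:cycle} is by Tran and Vicente~\cite{TV}, who obtain an $O(1/\sqrt T)$ rate for alternating objectives under similar assumptions.

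The sample size \eqref{eq:source-sample} does not involve the dimension, which calls for a dimension-free tail bound. Such bounds are due to Kallenberg and Sztencel~\cite{KS}, who reduce the martingale to the plane, and to Pinelis~\cite{Pin}, who controls $\cosh\|\cdot\|$ through a second-order expansion; see also Hayes~\cite{Hayes}. Ju\v{s}kevi\v{c}ius and \v{S}ileikis~\cite{JS} recently rederived Pinelis's inequality from a $\cosh$ moment bound, again after reduction to the plane. The tail bound and the potential that we use are Pinelis's. We obtain the bound by applying Hoeffding's chord argument~\cite{Hoef} to the \emph{squared} norm. This shortcut may be folklore, as is the behavior of greedy coloring on complete multipartite graphs.

\section{Problem Setup}

\subsection{Data and Notation}

There are $K\ge2$ tasks with weighted population losses $f_1,\dots,f_K$, and $F=\sum_k f_k$. In the convergence statements, $\theta$ collects all trainable parameters. We assume there that $\nabla F$ is $L$-Lipschitz, that $F\ge F^\star$, and that $\theta_0$ is deterministic. The iteration is
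\[
\theta_{t+1}=\theta_t-\eta g_t,\qquad \eta=c/\sqrt T,\qquad a:=L\eta\le1,
\]
where $g_t$ is the direction applied at step $t$. We write $D=F(\theta_0)-F^\star=F_0-F^\star$.

\subsubsection{Interference Coefficient}
During a refresh window, task $i$ supplies gradients $g_{i,1},\dots,g_{i,n_i}$ with respect to the shared parameters. We condition on the history at the start of the window and let $\mu_i$ be the mean gradient at that time. For fixed weights $w_{i,s}\ge0$ with $\sum_s w_{i,s}=1$, put
\[
\tilde g_i=\sum_s w_{i,s}\,g_{i,s},\qquad
\neff=\min_i\Bigl(\sum_s w_{i,s}^2\Bigr)^{-1}.
\]
The exponential moving average over the window is the case $w_{i,s}\propto\beta^{n_i-s}$, up to a positive factor that does not affect cosines. Let $\rho_{ij}=-\cos\angle(\tilde g_i,\tilde g_j)$ and $\rho^\star_{ij}=-\cos\angle(\mu_i,\mu_j)$.

\subsubsection{Conflict Graph}
For $\tau\in(0,1)$, the graphs $\widehat G_\tau$ and $G^\star_\tau$ join $i$ and $j$ when $\rho_{ij}>\tau$ and $\rho^\star_{ij}>\tau$, respectively. Greedy coloring visits the tasks in some order and gives each the least color absent from its colored neighbors. The Welsh--Powell rule~\cite{WP} uses decreasing degree, and we break ties by index. The \emph{cyclic schedule} activates the classes in turn and takes $g_t$ to be the sum of the active tasks' stochastic gradients. We do not model warm-up, sketching or the duplication of singleton classes.

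\subsection{Goal}\label{sec:goal}

We prove \eqref{eq:source-rate} under the following condition.

\medskip\noindent\textbf{(A) Noise and alignment.} For every $t<T$,
\[
\E\|g_t-\nabla F(\theta_t)\|^2\le\sigma^2,\qquad
\E\ip{\nabla F(\theta_t)}{g_t}\ge\tfrac12\,\E\|\nabla F(\theta_t)\|^2 .
\]

The standard hypothesis~\cite{GL}, that $g_t$ is conditionally unbiased with variance at most $\sigma^2$, implies (A). Since $1/(1+\tau)>1/2$, condition (A) also allows conflict to shrink the expected inner product by a factor $1+\tau$. Its first part makes every iterate square integrable, by induction, so the expectations below are finite.

We prove \eqref{eq:source-sample} under the margin, drift and noise conditions named in~\cite{PN}. Here $\sigma>0$ refers to a single task.

\medskip\noindent\textbf{(R) Margin, drift and noise.} Write $g_{i,s}=\mu_i+b_{i,s}+\xi_{i,s}$.
\begin{itemize}
\item[] (R1) $\|\mu_i\|\ge m_0>0$, and $|\rho^\star_{ij}-\tau|\ge\gamma$ for $i\ne j$, where $\gamma\in(0,2)$.
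\item[] (R2) $\|b_{i,s}\|\le\zeta$ for a constant $\zeta<\gamma m_0/2$.
\item[] (R3) For each $i$, the $\xi_{i,s}$ are martingale differences with $\|\xi_{i,s}\|\le\sigma$.
\end{itemize}
Fresh mini-batches give martingale differences. No independence between tasks is required in (R).

\section{Proposed Approach}

Each guarantee comes from iterating an inequality about a single step. We prove the two inequalities here.

\subsection{Completing the Square}

\begin{lemma}\label{lem:square}
For all vectors $x$ and $g$, with $v=\nabla F(x)$,
\begin{equation}\label{eq:square}
\|v\|^2+(1-a)\ip{v}{2g-v}
\le\frac2\eta\bigl(F(x)-F(x-\eta g)\bigr)+a\|g-v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Smoothness gives $2\ip vg-a\|g\|^2\le\frac2\eta\bigl(F(x)-F(x-\eta g)\bigr)$. Add $a\|g-v\|^2$ to both sides. \qed
\end{proof}

\subsection{A Chord Bound in the Squared Norm}

\begin{lemma}\label{lem:chord}
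If $x$ is a fixed vector and $Y$ is a random vector with $\E Y=0$ and $\|Y\|\le r$, then $\E\cosh\|x+Y\|\le\cosh\|x\|\,\cosh r$.
\end{lemma}

\begin{proof}
The variable $U=\|x\|^2+2\ip xY+r^2$ is at least $\|x+Y\|^2$. It lies between $(\|x\|-r)^2$ and $(\|x\|+r)^2$, and its mean is the midpoint. The function $\cosh\sqrt u=\sum_k u^k/(2k)!$ is increasing and convex for $u\ge0$. Bounding it by its chord on that interval gives
\[
\E\cosh\|x+Y\|\le\E\cosh\sqrt U
\le\frac{\cosh(\|x\|-r)+\cosh(\|x\|+r)}2,
\]
and the right side equals $\cosh\|x\|\cosh r$. \qed
\end{proof}

\section{Theoretical Analysis}

\subsection{Nonconvex Convergence without the Conflict Factor}

\begin{theorem}\label{thm:rate}
Let $F$ be $L$-smooth and bounded below, let $\eta=c/\sqrt T\le1/L$, and assume \textup{(A)}. Then
\[
\frac1T\sum_{t<T}\E\|\nabla F(\theta_t)\|^2
\le\frac{2D}{c\sqrt T}+\frac{cL\sigma^2}{\sqrt T}.
\]
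In particular, \eqref{eq:source-rate} holds for every $\tau\ge0$.
\end{theorem}

\begin{proof}
Take expectations in \eqref{eq:square} with $x=\theta_t$ and $g=g_t$. By (A), the second term on the left has nonnegative mean, and the last term on the right has mean at most $a\sigma^2$. Summing over $t$ gives $\sum_{t<T}\E\|\nabla F(\theta_t)\|^2\le 2D/\eta+Ta\sigma^2$. Divide by $T$. \qed
\end{proof}

Thus the classical constant already has room for the loss of half of the progress, and no further factor is needed to pay for it.

\subsection{Convergence of the Cyclic Schedule}

The gradient of a single color class need not satisfy (A). For the cyclic schedule we apply Lemma~\ref{lem:square} once per cycle, under the following condition.

\medskip\noindent\textbf{(C) Complete cycles.} Each cycle runs once through a partition of the tasks into at most $m$ classes, fixed at the start of that cycle. Each $\nabla f_k$ is $\Lambda_k$-Lipschitz. Given the past, the active tasks' stochastic gradients are independent, with means $\nabla f_k(\theta_t)$, variances at most $\sigma_k^2$ and second moments at most $M_k^2$.

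\begin{theorem}\label{thm:cycle}
Let $F$ and $\eta$ be as in Theorem~\ref{thm:rate}, and assume \textup{(C)} in place of \textup{(A)}. Put $\sigma^2=\sum_k\sigma_k^2$, $\varepsilon=\eta(\sum_k\Lambda_k)(\sum_kM_k)$ and $N=\lfloor T/m\rfloor\ge1$. The iterates $x_0,x_1,\dots$ at the starts of the cycles satisfy
\[
\frac1N\sum_{n<N}\E\|\nabla F(x_n)\|^2\le(\sqrt B+\varepsilon)^2,
\qquad
B=\frac{2D/(\eta N)+a(\sigma+\varepsilon)^2}{2-a}.
\]
As $T\to\infty$ with the problem, $c$ and $m$ fixed, this bound equals
\begin{equation}\label{eq:cycle}
\frac{mD}{c\sqrt T}+\frac{cL\sigma^2}{2\sqrt T}+O(T^{-3/4}).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that in cycle $n$ task $k$ is active at step $t_k$ and contributes the stochastic gradient $h_k$. Then $x_{n+1}=x_n-\eta g$, where $g=\sum_kh_k=\nabla F(x_n)+b+\xi$ and
\[
b=\sum_k\bigl(\nabla f_k(\theta_{t_k})-\nabla f_k(x_n)\bigr),\qquad
\xi=\sum_k\bigl(h_k-\nabla f_k(\theta_{t_k})\bigr).
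\]
Since $\|\theta_{t_k}-x_n\|\le\eta\sum_j\|h_j\|$, we have $\E\|b\|^2\le\varepsilon^2$. Given the history at the start of the cycle, the summands of $\xi$ are centered and uncorrelated. Hence $\E\ip{\nabla F(x_n)}{\xi}=0$ and $\E\|\xi\|^2\le\sigma^2$, so $\E\|b+\xi\|^2\le(\sigma+\varepsilon)^2$.

Let $X^2$ be the average to be bounded, with $X\ge0$. Take expectations in \eqref{eq:square}, average over $n<N$, and apply Cauchy--Schwarz to the terms $\ip{\nabla F(x_n)}{b}$. This gives
\[
(2-a)X^2-2(1-a)\varepsilon X\le(2-a)B.
\]
As $2(1-a)\le2-a$, we get $X(X-\varepsilon)\le B$, and so $X\le\sqrt B+\varepsilon$. Finally, $a$ and $\varepsilon$ are $O(T^{-1/2})$, which gives \eqref{eq:cycle}. \qed
\end{proof}

Suppose that (C) holds, that $D>0$, and that every cycle has exactly $m<2(1+\tau)$ classes. Then $x_n=\theta_{nm}$, and \eqref{eq:cycle} shows that the cyclic schedule itself satisfies \eqref{eq:source-rate} for all large $T$. This covers two colors for every $\tau\in(0,1)$.

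\subsection{Exact Recovery of the Graph and the Partition}

\begin{theorem}\label{thm:recovery}
Assume \textup{(R)} and put $u=\gamma m_0/2-\zeta$. With probability at least $1-2K\exp\bigl(-\neff u^2/(2\sigma^2)\bigr)$, both of the following hold.
\begin{enumerate}
\item We have $|\rho_{ij}-\rho^\star_{ij}|<\gamma$ for all $i\ne j$. Hence $\widehat G_\tau=G^\star_\tau$, and the two graphs receive the same Welsh--Powell coloring.
\item If the tasks have a ground-truth partition, in the sense that $G^\star_\tau$ joins exactly the pairs in different parts, then greedy coloring of $\widehat G_\tau$ in any order returns that partition.
\end{enumerate}
In particular, for $\zeta\le\gamma m_0/4$ the probability is at least $1-\delta$ whenever
\[
\neff\ge\frac{32\,\sigma^2}{m_0^2\gamma^2}\log\frac{2K}{\delta}.
\]
\end{theorem}

\begin{proof}
\emph{Noise.} Let $Z_i=\sum_sw_{i,s}\xi_{i,s}$ and $\lambda=\neff u/\sigma^2$. Apply Lemma~\ref{lem:chord} conditionally to each summand of $\lambda Z_i$, and use $\cosh z\le e^{z^2/2}$:
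\[
\E\cosh\|\lambda Z_i\|\le\prod_s\cosh(\lambda w_{i,s}\sigma)\le e^{\lambda^2\sigma^2/(2\neff)}=e^{\lambda u/2}.
\]
Since $\cosh(\lambda u)\ge e^{\lambda u}/2$, Markov's inequality gives $\Pr(\|Z_i\|\ge u)\le2e^{-\lambda u/2}$. By a union bound, with the stated probability every task satisfies
\[
\|\tilde g_i-\mu_i\|<\zeta+u\le\tfrac\gamma2\|\mu_i\|.
\]

\emph{Angles.} On this event $\tilde g_i\ne0$, and its angle with $\mu_i$ is less than $\alpha=\arcsin(\gamma/2)$. By the triangle inequality for angles, $\varphi=\angle(\tilde g_i,\tilde g_j)$ and $\psi=\angle(\mu_i,\mu_j)$ differ by less than $2\alpha$. Therefore
\[
|\rho_{ij}-\rho^\star_{ij}|=|\cos\varphi-\cos\psi|\le2\sin\frac{|\varphi-\psi|}2<\gamma .
\]
By (R1), no pair crosses the threshold.

\emph{Colors.} Tasks in different parts are adjacent, so their colors differ. Tasks $i,j$ in the same part have the same neighbors. Say $i$ is colored first, with color $q$. Every color below $q$ then occurs on a common neighbor, and $q$ never does. So $j$ also receives $q$. \qed
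\end{proof}

The case of unbounded noise follows by the usual symmetrization.

\begin{corollary}\label{cor:subg}
Replace the bound $\|\xi_{i,s}\|\le\sigma$ in \textup{(R3)} by the condition $\E[\exp(\|\xi_{i,s}\|^2/\sigma^2)\mid\text{past}]\le2$. Then Theorem~\ref{thm:recovery} holds with $2\sigma$ in place of $\sigma$.
\end{corollary}

\begin{proof}
Work conditionally on the past. Let $Y=\kappa\xi_{i,s}$ with $\kappa\ge0$, let $Y'$ be an independent copy, and let $\omega$ be an independent uniform sign. The function $\cosh\|\cdot\|$ is convex, so
\begin{align*}
\E\cosh\|x+Y\|&\le\E\cosh\|x+\omega(Y-Y')\|\\
&\le\cosh\|x\|\;\E\cosh\|Y-Y'\|\le\cosh\|x\|\;\E\cosh\|2Y\|.
\end{align*}
The first step uses Jensen's inequality and the symmetry of $Y-Y'$. The second is Lemma~\ref{lem:chord} with $Y,Y'$ fixed. The hypothesis gives $\E\|\xi_{i,s}\|^{2k}\le k!\,\sigma^{2k}$, and $(2k)!\ge2^k(k!)^2$. Summing the series yields $\E\cosh\|2Y\|\le e^{\kappa^2(2\sigma)^2/2}$. Use this bound for each factor in the noise step above. \qed
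\end{proof}

\subsection{Schedule Length and Staleness}

The remaining scheduling claim is the classical greedy bound~\cite{WP}. If $G^\star_\tau$ has maximum degree $\Delta$, then on the event of Theorem~\ref{thm:recovery} each task sees at most $\Delta$ forbidden colors. So at most $\Delta+1$ colors are used. While this coloring is in force, no task is idle for more than $\Delta$ consecutive steps.

\section{Results and Discussion}

\subsection{What Has Been Simplified}

The recovery proof consists of Lemma~\ref{lem:chord} and three short steps. One chord replaces the dimension reduction or second-order expansion behind the tail bounds of~\cite{KS,Pin,JS}. Working with angles avoids perturbation estimates for a quotient. The partition is identified without any discussion of optimal colorings.

The convergence proof uses neither $\tau$-compatibility nor the within-group inequality of \cite[Sec.~5.1]{PN}. It also needs no conditioning and no bias--variance decomposition. For exactly unbiased updates, however, the argument of~\cite{GL} is already only a few lines long. Relative to it, our gain is in hypotheses and ingredients, and we do not claim a substantial gain in length.

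\subsection{The Alignment Condition Cannot Be Dropped}

If the noise conditions of~\cite{PN} are read as saying only that each task's gradient is unbiased with bounded variance, then \eqref{eq:source-rate} is false for the cyclic schedule. To show this for every $\tau$, we use Lov\'asz's theorem~\cite{Lov}: for $n\ge2p$, the graph that joins disjoint $p$-subsets of $\{1,\dots,n\}$ has chromatic number $n-2p+2$. None of the preceding proofs depends on it.

\begin{proposition}\label{prop:counter}
Fix $\tau\in(0,1)$ and $c,C>0$. There are smooth task losses with exact gradients, satisfying \textup{(C)} with $L=1$, that have the following property. For every fixed $\sigma\ge0$ there are arbitrarily large $T$, each with a starting point, for which the cyclic schedule gives
\[
\min_{t<T}\|\nabla F(\theta_t)\|^2>\frac{CD}{c\sqrt T}+\frac{cL\sigma^2}{\sqrt T}.
\]
For $\tau<1/2$ and $C=2(1+\tau)$, three tasks suffice.
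\end{proposition}

\begin{proof}
Choose integers $j,p\ge1$ with $j+2>C$ and $p/(p+j)>\tau$, and set $n=2p+j$. Index the tasks by the $p$-subsets $A$ of $\{1,\dots,n\}$, and put $v_A=\mathbf 1_A-(p/n)\mathbf 1$. These vectors sum to zero, and disjoint sets give cosine $-p/(p+j)$. Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. On $\mathbb R\times\mathbb R^n$ define
\[
f_A(x,y)=H(x)/K+Q\ip{v_A}{y},\qquad\text{so that}\qquad F(x,y)=H(x),\quad F^\star=0.
\]
While $x\ge1$, the task gradients are the constant vectors $(1/K,Qv_A)$. For a large enough constant $Q$, disjoint sets conflict. Every refresh then returns the same coloring, with $m\ge j+2>C$ classes.

Let $T$ be a multiple of $m$, and start at $x=1+\eta T/m$, $y=0$. Each cycle lowers $x$ by $\eta$, so $x\ge1$ and $\|\nabla F\|=1$ throughout. Since $D=1/2+c\sqrt T/m$, the right side of the claimed inequality tends to $C/m<1$.

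For $\tau<1/2$ and $C=2(1+\tau)$, take $j=p=1$. The conflict graph is then a triangle. \qed
\end{proof}

In this example $\|g_t-\nabla F(\theta_t)\|$ is bounded independently of $T$, so counting the scheduling error as noise does not restore \eqref{eq:source-rate}. The example also has $mD/(c\sqrt T)\to1$, and the bound $(\sqrt B+\varepsilon)^2$ of Theorem~\ref{thm:cycle} tends to the true value $1$. The coefficient $m$ in that theorem is therefore optimal.

\subsection{The Noise Must Be Measured in Norm}

In \eqref{eq:source-sample}, $\sigma$ cannot be a per-coordinate noise level. Take two tasks whose means are opposite unit vectors, with no drift and independent $N(0,\sigma^2I_d)$ noise. Then $m_0=1$ and $\gamma=1-\tau$. For any fixed weights, the law of large numbers gives $\rho_{12}\to0$ in probability as $d\to\infty$, so the edge is missed. A dimension-free statement needs control of the whole noise vector, as in (R3) or Corollary~\ref{cor:subg}.

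\section{Conclusion}

Under condition (A), the convergence bound of~\cite{PN} follows from a completed square and holds without its conflict factor. Under condition (R), the recovery guarantee follows from a chord bound and the triangle inequality for angles. The plain cyclic schedule can violate both (A) and the original bound. Under condition (C) it still converges at rate $1/\sqrt T$, with a leading coefficient equal to the number of colors.

\end{document}
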